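\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Stwo}{\mathbb{S}^2}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\jp}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tor}{Tor}
\DeclareMathOperator{\Op}{Op}

\begin{document}

\title{Aliasing of the Spin Weight for Samples of\\ Gaussian Random Fields on the Sphere}
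\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sampling a spin random field confounds its multipole and azimuth numbers. We ask whether it can also confound the spin weight. We consider two isotropic, circularly symmetric Gaussian spin fields whose power spectra are $G\ell^{-\alpha}$, $\alpha>2$, up to regular lower order terms, sampled without noise on a patch that carries a smooth frame. For every sampling set in the patch we determine, within a constant factor, the least probability of mistaking one field for the other from a single realization. For $K$ evenly spread points and different spins, this probability is an explicit negative power of $K$ divided by $\sqrt{\log K}$. Balanced Gauss--Jacobi and equiangular grids are optimal, up to a constant, among all fixed choices of $K$ linear measurements. If the smooth frame is unknown, the spectrum is known, and the patch is smooth and simply connected, the optimal exponent is an explicit multiple of the torsional rigidity of the patch. If instead the electric and magnetic modes have different positive amplitudes, the probability is exponentially small in $K$.
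\end{abstract}

\section{Introduction}
\subsection{Motivations}
Spin random fields describe data on the sphere whose values depend on a reference direction, such as the polarization of the Cosmic Microwave Background or the shear produced by gravitational lensing (see \cite{np66,gm10,br14} and \cite[Chapter 12]{marpec11}). An isotropic field of spin $s$ has the expansion
\begin{equation}\label{eq:field}
T_s=\sum_{\ell\ge s}\sum_{m=-\ell}^{\ell}a_{\ell,m;s}Y_{\ell,m;s}
\end{equation}
in spin spherical harmonics. When it is observed on a finite grid, coefficients with different indices $(\ell,m)$ become aliases of each other. This was analysed for scalar fields in \cite{ln97,dp19}, and for spin fields on Gauss--Jacobi and equiangular grids by Durastanti \cite{dur24}.

From the point of view of $SO(3)$, the index $s$ in \eqref{eq:field} is a frequency just as $\ell$ and $m$ are. We therefore ask: \emph{can the spin weight itself be aliased?} The spin is defined by a transformation law, but a data set is recorded in a single frame, and over a patch that carries a frame all spin bundles are trivial. The samples are then a list of complex numbers, on which the spin acts only through the covariance. It is not obvious that one realization determines $s$, however finely it is sampled.

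We are not aware of earlier work on this question. In the spin literature, the closest results are in \cite{lmrs}. There the expected number of zeros is shown to depend on $s$, whereas for fixed $s$ the local scaling limit of random spin eigenfunctions does not. In spatial statistics, questions of this type are decided by the equivalence or singularity of Gaussian measures. The range of a Mat\'ern field cannot be recovered from a bounded region in dimension at most three \cite{zhang}, and it can in dimension at least five \cite{anderes}. Singularity in the critical dimension four is proved in \cite{bk23} for Whittle--Mat\'ern fields on domains, in \cite{ltb23} on compact manifolds, and in \cite{pillai} for stationary fields, where it is traced to a logarithmic accumulation of information. See also \cite{micro,infill} for recent general treatments of identifiability and efficiency.

It turns out that the critical dimension for the spin is two. The logarithmic divergence responsible for this is of the kind familiar in two-dimensional Abelian gauge theory \cite{bfs}. We go beyond the alternative between equivalence and singularity, and compute the error probability up to a constant factor for every sampling set. To our knowledge, no estimate of this precision and generality is available for the critical models just mentioned.

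\subsection{Aim of the paper}
Let $D\subset\Stwo$ be a patch with a smooth frame, and let $A$ be the connection form of the frame. For the usual frame of spherical coordinates, $|A|=|\cot\vartheta|$. Consider circularly symmetric Gaussian fields of spins $s\neq s'$ with the same spectrum $G(1+\ell)^{-\alpha}$, $\alpha>2$. We prove that the best test between them, based on the samples on $X\subset D$, errs with probability
\[
p(X)\asymp\frac{e^{-\cI(X)}}{\sqrt{1+\cI(X)}},\qquad
\cI(X)=\frac{\alpha^2(s-s')^2}{32\pi}\int_D|A(x)|^2\log^+\frac1{\dist(x,X)}\,\diff x .
\]
The constants do not depend on $X$, and no regularity is required of $X$.

For the grids of \cite{dur24}, with $N$ colatitudes and $2Q$ longitudes, $p$ is thus a power of $\min(N,Q)$ up to a logarithm. The power depends on the frame, but no smooth frame makes it vanish. On a smooth simply connected patch, its least value is proportional to the torsional rigidity of $D$, and one test achieves this value without knowing the frame. Finally, we show that the slow decay is due to the balance between electric and magnetic modes: it becomes exponential when their amplitudes differ.

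\subsection{Plan of the paper}
Section \ref{sec:back} introduces frames and the Gaussian model. Section \ref{sec:samp} describes the sampling schemes. Section \ref{sec:main} states the results, and Section \ref{sec:example} evaluates them for caps and bands. All proofs are in Section \ref{sec:proof}.

\section{Background}\label{sec:back}
\subsection{Frames and the spin Laplacian}
A \emph{patch} $D$ is the closure of a nonempty open subset of $\Stwo$ with Lipschitz boundary. A \emph{frame} is a smooth unit tangent vector field defined near $D$. We only consider patches that admit a frame, so $D\ne\Stwo$. Spins are nonnegative integers.

In a frame, a spin $s$ function is a complex function, which is multiplied by $e^{is\omega}$ when the frame is turned by the angle $\omega(x)$. Its covariant derivative is $\nabla=\diff+isA$, where the real one-form $A$ is the connection form of the frame. Turning the frame replaces $A$ by $A-\diff\omega$. In the frame of spherical coordinates $A=\cos\vartheta\,\diff\varphi$, and in every frame
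\begin{equation}\label{eq:curv}
\diff A=-\mathrm{vol},
\end{equation}
where $\mathrm{vol}$ is the area form. In terms of the spin raising and lowering operators, $\nabla^*\nabla=-\frac12(\eth\bar\eth+\bar\eth\eth)$, and $Y_{\ell,m;s}$ is an eigenfunction with eigenvalue $\ell(\ell+1)-s^2$ (see \cite{np66,gm10}). Hence
\begin{equation}\label{eq:Ls}
L_s:=\nabla^*\nabla+s^2+\tfrac14\qquad\text{satisfies}\qquad L_sY_{\ell,m;s}=\left(\ell+\tfrac12\right)^2Y_{\ell,m;s}.
\end{equation}

\subsection{Gaussian spin random fields}
\begin{condition}\label{cond:spec}
The coefficients in \eqref{eq:field} are independent, centred, circularly symmetric complex Gaussian variables. Their variances $C_{\ell;s}$ are positive and satisfy
\[
C_{\ell;s}=G\ell^{-\alpha}\left(1+\frac b\ell+O(\ell^{-2})\right),\qquad G>0,\quad\alpha>2,\quad b\in\R .
\]
\end{condition}
The restriction $\alpha>2$ is what gives the samples a finite variance. As in \cite{dur24}, one may write $a_{\ell,m;s}=a_{\ell,m;E}+ia_{\ell,m;B}$, where the electric and magnetic coefficients are those of two independent, centred, real isotropic Gaussian scalar fields, and take
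\begin{equation}\label{eq:EB}
C^E_\ell=G_E(1+\ell)^{-\alpha},\qquad C^B_\ell=G_B(1+\ell)^{-\alpha}.
\end{equation}
This model satisfies Condition \ref{cond:spec} when $G_E=G_B>0$ and $\alpha>2$. Unequal amplitudes are treated in Theorem \ref{th:EB}.

\section{Sampling schemes on a patch}\label{sec:samp}
A sampling set is any nonempty $X\subset D$, and we write $d_X(x)=\dist(x,X)$. The usual grids have the following property, in which $c$ is fixed and $M$ is large.

\begin{condition}[\textbf{Resolution $M$}]\label{cond:res}
The set $X$ is finite, $d_X\le c/M$ on $D$, and for every $r>0$ the set $\{d_X<r\}$ has area at most $cMr$.
\end{condition}

Under this condition $\log(Md_X)\le\log c$ on $D$, and
\[
\int_D\log^+\frac1{Md_X}\,\diff x\le\int_0^{1/M}cMr\,\frac{\diff r}r=c.
\]
It follows that
\begin{equation}\label{eq:res}
\int_D\left|\log^+\frac1{d_X}-\log M\right|\diff x=O(1).
\end{equation}

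\subsection{Separable schemes}
Take $N$ colatitudes and the $2Q$ longitudes $q\pi/Q$, and let $X$ be the part of this grid that lies in $D$. In the equiangular scheme the colatitudes are equally spaced. In the Gauss--Jacobi scheme, with fixed parameters, the $j$-th one is $(j\pi+O(1))/N$, uniformly in $j$ \cite[Theorem 8.9.1]{sze}. Since $D$ is Lipschitz, in both cases $d_X=O(1/N+1/Q)$ on $D$ when $N$ and $Q$ are large. Moreover $X$ lies on $N$ circles, and also on $Q$ great circles. Both schemes thus have resolution $M=\min(N,Q)$.

\subsection{Evenly spread points}
We call a set of $K$ points \emph{evenly spread} if $d_X\le cK^{-1/2}$ on $D$. The area of $\{d_X<r\}$ is at most $\min(\pi Kr^2,4\pi)\le2\pi\sqrt K\,r$, so such a set has resolution $\sqrt K$. The separable schemes with $N\asymp Q$ are evenly spread.

\section{Measuring the aliasing of the spin weight}\label{sec:main}
\subsection{The aliasing probability}
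We compare two hypotheses. Under the first, the data are samples of a spin $s$ field recorded in a frame with connection form $A$. Under the second, the spin is $s'$ and the connection form is $A'$. Until Section \ref{sec:EB}, both fields satisfy Condition \ref{cond:spec} with the same $G$ and $\alpha$, and with coefficients $b$ and $b'$ respectively.

Let $\Prob_X$ and $\Prob'_X$ be the two laws of the samples on $X$. The \emph{aliasing probability} and the Bhattacharyya distance are
\[
p(X)=\frac12\int\min(\diff\Prob_X,\diff\Prob_X'),\qquad
\cB(X)=-\log\int\sqrt{\diff\Prob_X\,\diff\Prob_X'} .
\]
Thus $p(X)$ is the smallest average of the two error probabilities that a test can have. Set
\begin{equation}\label{eq:w}
w=\frac{\alpha^2|s'A'-sA|^2+2(b'-b)^2}{32\pi},\qquad
\cI(X)=\int_Dw(x)\log^+\frac1{d_X(x)}\,\diff x\in[0,\infty],
\end{equation}
with the convention $0\cdot\infty=0$.

\begin{theorem}\label{th:main}
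There is a constant $C$, depending only on $D$ and the two hypotheses, such that for every nonempty $X\subset D$
\[
\cI(X)-C\le\cB(X)\le\cI(X)+C
\]
and
\[
\frac1C\,\frac{e^{-\cI(X)}}{\sqrt{1+\cI(X)}}\le p(X)\le C\,\frac{e^{-\cI(X)}}{\sqrt{1+\cI(X)}} .
\]
\end{theorem}

The two terms of $w$ add up, so a change of spin cannot be compensated by a change of $b$.

\begin{remark}[Infinite sampling sets]\label{rem:inf}
Two Gaussian measures are either equivalent or singular \cite[Theorem 2.7.2]{bog}. Hence $\Prob_X$ and $\Prob'_X$ are equivalent exactly when $\cI(X)<\infty$, a weighted analogue of the condition of Beurling and Carleson \cite{carl}. For instance, the spin is not determined even by continuous observation along finitely many parallels. On the other hand, if $s\ne s'$, then $\diff(s'A'-sA)$ vanishes nowhere by \eqref{eq:curv}. The zeros of $w$ then lie locally on a curve, and the spin is determined whenever the closure of $X$ has positive area.
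\end{remark}

\subsection{Aliasing for separable schemes}
The next result gives the rate for the usual grids and shows that it cannot be improved.

\begin{theorem}\label{th:grid}
Let $s\ne s'$ and $\gamma=\int_Dw\,\diff x$. Then $\gamma>0$, and the following statements hold.
\begin{enumerate}
\item[(i)] Under Condition \ref{cond:res}, $p(X)\asymp M^{-\gamma}(\log M)^{-1/2}$. In particular, $K$ evenly spread points give $p(X)\asymp K^{-\gamma/2}(\log K)^{-1/2}$.
\item[(ii)] Suppose that the data are $K\ge2$ complex linear combinations, fixed in advance, of any finite number of samples in $D$. Then the aliasing probability is at least $c_1K^{-\gamma/2}(\log K)^{-1/2}$, where $c_1>0$ depends only on $D$ and the hypotheses.
\end{enumerate}
\end{theorem}

Part (ii) covers clustered designs, and also any $K$ discretized harmonic coefficients computed from an arbitrarily fine grid in $D$.

\subsection{Aliasing when the frame is unknown}
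Let $D$ be simply connected with smooth boundary. Let $h$ solve $-\Delta_{\Stwo}h=1$ in $D$, with $h=0$ on $\partial D$. The \emph{torsional rigidity} of $D$ (cf.\ \cite{ps}) is
\[
\Tor(D)=\int_Dh\,\diff x=\int_D|\diff h|^2\,\diff x .
\]

\begin{theorem}\label{th:tor}
Let $D$ be simply connected with smooth boundary, let $s\ne s'$, and let the two fields have the same spectrum for $\ell\ge\max(s,s')$. Put
\[
\gamma_*=\frac{\alpha^2(s-s')^2}{32\pi}\,\Tor(D).
\]
\begin{enumerate}
\item[(i)] For every pair of frames $\gamma\ge\gamma_*$. There is a frame $e_*$ such that $\gamma=\gamma_*$ when both fields are recorded in $e_*$.
\item[(ii)] For each $X$ satisfying Condition \ref{cond:res} there is a test, depending only on $D$, $X$, the spins and the spectra, with the following property. For every frame $e$ there are $C_e$ and $M_e$ such that, if the data are recorded in $e$ and $M\ge M_e$, both error probabilities are at most $M^{-\gamma_*}(\log M)^{C_e}$.
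\end{enumerate}
\end{theorem}

By Theorem \ref{th:grid} applied in the frame $e_*$, no test has an exponent larger than $\gamma_*$ in all frames. Hence $\gamma_*$ is the optimal exponent for an unknown frame.

\subsection{Unbalanced electric and magnetic modes}\label{sec:EB}
\begin{theorem}\label{th:EB}
Let both fields follow the model \eqref{eq:EB}, with the same $\alpha>2$ and the same positive amplitudes $G_E\neq G_B$. Let $s\ne s'$ and fix the two frames. Then $-\log p(X)\asymp K$ for evenly spread sets of $K$ points, as $K\to\infty$.
\end{theorem}

\section{A practical example}\label{sec:example}
Let $D$ be a cap around the North pole that covers a fraction $f<1$ of the sphere. Then $h'(\vartheta)=-\tan(\vartheta/2)$, so that
\[
\Tor(D)=4\pi\left(\log\frac1{1-f}-f\right),\qquad
\gamma_*=\frac{\alpha^2(s-s')^2}{8}\left(\log\frac1{1-f}-f\right).
\]
Table \ref{tab:cap} concerns a spin $2$ field and a complex scalar field with $\alpha=4$. On small caps the spin is identifiable in principle, but refining the grid has almost no effect.

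\begin{table}[ht]
\centering
\caption{The exponent of $K$ on a cap, for $\alpha=4$ and $|s-s'|=2$.}\label{tab:cap}
\begin{tabular}{lcccc}
\toprule
Sky fraction $f$ & $0.10$ & $0.25$ & $0.50$ & $0.75$\\
\midrule
Exponent $\gamma_*/2$ & $0.021$ & $0.151$ & $0.773$ & $2.545$\\
Factor in $K$ that halves $K^{-\gamma_*/2}$ & $1.1\times10^{14}$ & $99$ & $2.5$ & $1.3$\\
\bottomrule
\end{tabular}
\end{table}

For the band $\vartheta_0\le\vartheta\le\pi-\vartheta_0$, with equal spectra and the frame of spherical coordinates, integrating $\cot^2\vartheta$ gives
\[
\gamma=\frac{\alpha^2(s-s')^2}8\left(\log\cot\frac{\vartheta_0}2-\cos\vartheta_0\right).
\]
This diverges as $\vartheta_0\to0$, because the frame is singular at the poles. On a full-sky separable grid, $p$ therefore decays faster than any power of $\min(N,Q)$. We do not determine the exact rate in that case.

\section{Proofs}\label{sec:proof}
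We first prove a trace formula in the plane. We then reduce the spherical problem to it and deduce the theorems.

Fix positively oriented stereographic coordinates with pole outside $D$, and identify $D$ with its image in $\R^2$. The metric is $\rho^2|\diff x|^2$. Unless we say otherwise, $\diff x$ and $d=d_X$ are now Euclidean. This changes $\log^+(1/d_X)$ on $D$ by a bounded amount. Put
\[
\nu=\alpha/2>1,\qquad J=(1-\Delta)^{1/2},\qquad\jp y=(1+|y|^2)^{1/2}.
\]
We write $\|\cdot\|$ for the norm of $L^2(\R^2)$, $\|f\|_{H^t}=\|J^tf\|$, and $\|\cdot\|_q$ for the Schatten norms. Constants never depend on $X$. For finite $X\subset D$, let $\Pi_X$ be the orthogonal projection onto
\[
\cE_X=\operatorname{span}\{J^{-\nu}\delta_x:x\in X\}\subset L^2(\R^2),
\]
and let $\Pi_X^\perp=I-\Pi_X$. Note that $u\perp\cE_X$ if and only if $J^{-\nu}u$ vanishes on $X$.

We use two standard facts.
\begin{itemize}
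\item[(F1)] If $W:H^{-\nu}\to H^{\nu+k}$ is bounded, $k>0$, and all functions in its range are supported in one compact set, then $J^\nu WJ^\nu$ has singular values $O(j^{-k/2})$. This is the decay of the approximation numbers of a Sobolev embedding in dimension two \cite[Chapter 3]{et}.
\item[(F2)] Real powers of a nonnegative self-adjoint elliptic classical operator of positive order on a closed manifold, set to zero on its kernel, are classical pseudodifferential operators. If a second order operator on a line bundle has local symbol $l_2+l_1+l_0$, then the symbol of its power $-\nu$ is $l_2^{-\nu}-\nu l_2^{-\nu-1}l_1$, plus a term of order $-2\nu-1$ determined by $l_2$, plus a symbol of order $-2\nu-2$. See \cite{seeley} and \cite[\S11]{shubin}.
\end{itemize}

\subsection{A trace formula for arbitrary sampling sets}
Call $\phi$ a \emph{wavelet} if $\hat\phi\in C_c^\infty(\R^2\setminus\{0\})$. For any function $F$ put $F_{x,r}(y)=r^{-1}F((y-x)/r)$. For $0<r\le1$ and real $t$,
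\begin{equation}\label{eq:scale}
J^t\phi_{x,r}=r^{-t}(\phi^{[t]})_{x,r},\qquad r^\nu\|F_{x,r}\|_{H^\nu}\le\|F\|_{H^\nu},
\end{equation}
where $\phi^{[t]}$ has Fourier transform $(r^2+|\xi|^2)^{t/2}\hat\phi$. For fixed $t$, the functions $\phi^{[t]}$ are bounded in the Schwartz class, uniformly in $r\le1$.

Fix $0<\kappa<\min(1,\nu-1)$ and define
\[
\eta(x,r)=\int_{\R^2}\jp y^{-5}\min\left(1,\frac{d(x+ry)}r\right)^{\kappa}\diff y .
\]
The first lemma says that the samples miss $\phi_{x,r}$ when $r$ is much smaller than $d(x)$, and on average capture it when $r$ is much larger. Part (b) is an averaged variant of the Sobolev bounds for functions with scattered zeros \cite{nww}.

\begin{lemma}\label{lem:samp}
Let $\phi$ be a wavelet, let $X\subset D$ be finite and nonempty, and let $0<r\le1$. Then
\begin{enumerate}
\item[(a)] $\|\Pi_X\phi_{x,r}\|\le Cr/d(x)$ if $r\le d(x)$;
\item[(b)] $\|\Pi_X^\perp\phi_{x,r}\|\le C\eta(x,r)$;
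\item[(c)] $\displaystyle\iint_{d(x)<r\le1}\eta(x,r)\,\diff x\,\frac{\diff r}r\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $n=\lceil\nu\rceil$.

(a) Let $\zeta$ be smooth, supported in the open unit disc, and equal to $1$ on the disc of radius $1/2$. Put $F(y)=(1-\zeta(ry/d(x)))\phi^{[-\nu]}(y)$. The functions $r^\nu F_{x,r}$ and $J^{-\nu}\phi_{x,r}$ agree on $X$, so $\Pi_X\phi_{x,r}=\Pi_XJ^\nu(r^\nu F_{x,r})$. By \eqref{eq:scale}, its norm is at most $\|F\|_{H^n}$. This is $O(r/d(x))$ by the rapid decay of $\phi^{[-\nu]}$ and its derivatives.

(b) Take $u\perp\cE_X$ with $\|u\|=1$, and put $F(y)=r^{1-\nu}(J^{-\nu}u)(x+ry)$. Then $F$ is bounded, it vanishes on $(X-x)/r$, and $\int|\xi|^{2\nu}|\hat F|^2\diff\xi\le C$. By \eqref{eq:scale},
\[
|\jp{u,\phi_{x,r}}|=|\jp{F,\phi^{[\nu]}}|\le C\cN(F),\qquad\text{where }\cN(F)=\int|F(y)|\jp y^{-n-5}\diff y<\infty .
\]
Write $F=F_0+F_1$, with frequencies $|\xi|\le1$ and $|\xi|>1$ respectively. By the Cauchy--Schwarz inequality, the supremum and the $\kappa$-H\"older seminorm of $F_1$ are at most $C$, and so are the derivatives of $F_0$ of order $n$. Let $q$ be the Taylor polynomial of $F_0$ at $0$ of degree $n-1$. Then $F_0-q$ and its gradient are $O(\jp y^n)$, and so $\cN(q)\le\cN(F)+C$. As $\cN$ is a norm on polynomials of degree less than $n$, the coefficients of $q$ are $O(1+\cN(F))$. Consequently, for $0<|y-y'|\le1$,
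\[
|F(y)|+\frac{|F(y)-F(y')|}{|y-y'|^\kappa}\le C(1+\cN(F))\jp y^n .
\]
Since $F$ has a zero at distance $d(x+ry)/r$ from $y$, we obtain
\[
|F(y)|\le C_1(1+\cN(F))\jp y^n\min\left(1,d(x+ry)/r\right)^\kappa .
\]
Integrating gives $\cN(F)\le C_1(1+\cN(F))\eta$. If $\eta\le1/(2C_1)$, then $\cN(F)\le2C_1\eta$, which proves (b). Otherwise (b) is trivial.

(c) For fixed $y$ and $r$, substitute $z=x+ry$. The condition $d(x)<r\le1$ implies $d(z)<(1+|y|)r$. Hence $z$ lies in a set of area $O(\jp y^2)$, and for $z\notin X$ the integral in $r$ is at most
\[
\int_{d(z)/(1+|y|)}^\infty\min\left(1,\frac{d(z)}r\right)^\kappa\frac{\diff r}r=\log(1+|y|)+\frac1\kappa .
\]
The product of these two bounds with $\jp y^{-5}$ is integrable.
\end{proof}

Consider a finite sum $\sigma(x,\xi)=\sum_ka_k(x)\sigma_k(\xi)$, with $a_k\in C_c^\infty(\R^2)$ and $\sigma_k$ smooth away from $0$ and homogeneous of degree $-1$. Fix a smooth function $\theta$ equal to $0$ for $|\xi|\le2$ and to $1$ for $|\xi|\ge4$. Writing $\Op$ for Fourier multipliers, put
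\begin{equation}\label{eq:R0}
R_0=J^\nu\sum_ka_k\Op(\theta\sigma_k)J^{-\nu},\qquad
v(x)=\frac1{4\pi^2}\int_{|\omega|=1}|\sigma(x,\omega)|^2\diff\omega .
\end{equation}
By (F1), $R_0$ has singular values $O(j^{-1/2})$. We say that an operator $R$ \emph{has symbol $\sigma$} if $R-R_0$ has singular values $O(j^{-1})$.

The next result compares a sampling projection with a region of phase space by means of a trace, in the spirit of Landau \cite{landau}.

\begin{proposition}\label{prop:trace}
Let $R$ have symbol $\sigma$. Uniformly over finite nonempty $X\subset D$,
\begin{equation}\label{eq:trace}
\|\Pi_XR\Pi_X\|_2^2=\int_Dv\log^+\frac1d\,\diff x+O(1).
\end{equation}
Moreover, every orthogonal projection $\Pi$ onto a subspace of $\cE_X$ of dimension at most $K$ satisfies
\begin{equation}\label{eq:rank}
\|\Pi R\Pi\|_2^2\le\frac{\log K}2\int_Dv\,\diff x+C .
\end{equation}
\end{proposition}

\begin{proof}
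For any orthogonal projection $\Pi$, H\"older's inequality gives
\[
\left|\|\Pi R\Pi\|_2^2-\|\Pi R_0\Pi\|_2^2\right|\le2\|R_0\|_3\|R-R_0\|_{3/2}+\|R-R_0\|_2^2 .
\]
We may therefore assume that $R=R_0$. Let $U$ be a disc containing $D$ and the supports of the $a_k$. Since $D$ is Lipschitz,
\begin{equation}\label{eq:out}
\int_{U\setminus D}\log^+\frac1{\dist(x,D)}\,\diff x<\infty .
\end{equation}

\emph{Step 1: a continuous frame.} Let $\diff\mu=r^{-3}\diff x\,\diff r$ on $\R^2\times(0,\infty)$. By Plancherel's theorem, every wavelet generates a Bessel family, that is,
\[
\int|\jp{u,\phi_{x,r}}|^2\diff\mu\le C\|u\|^2 .
\]
Choose a radial wavelet $\psi$ with $\hat\psi$ supported in $1\le|\xi|\le2$ and $\int_0^\infty|\hat\psi(r\xi)|^2\diff r/r=1$. For $\psi$ the integral above equals $\|u\|^2$, which is Calder\'on's formula. Hence, for any bounded $W$,
\[
W=\int W\psi_{x,r}\otimes\psi_{x,r}\,\diff\mu\quad\text{weakly},\qquad\|W\|_2^2=\int\|W\psi_{x,r}\|^2\diff\mu,
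\]
where $(f\otimes g)u=\jp{u,g}f$. If $(g_{x,r})$ is a Bessel family, factoring through $L^2(\mu)$ gives
\begin{equation}\label{eq:bessel}
\Big\|\int f_{x,r}\otimes g_{x,r}\,\diff\mu\Big\|_2^2=\Big\|\int g_{x,r}\otimes f_{x,r}\,\diff\mu\Big\|_2^2\le C\int\|f_{x,r}\|^2\diff\mu .
\end{equation}

\emph{Step 2: freezing the coefficients.} Define wavelets $\phi_k$ by $\hat\phi_k=\sigma_k\hat\psi$, and let
\[
\Phi_{x,r}=\sum_ka_k(x)(\phi_k)_{x,r}.
\]
This is a Bessel family, it vanishes for $x\notin U$, and $\|\Phi_{x,r}\|^2=v(x)$ by polar coordinates. We have $R_0\psi_{x,r}=0$ for $r\ge1$, and we claim that
\begin{equation}\label{eq:freeze}
\|R_0\psi_{x,r}-r\Phi_{x,r}\|\le Cr^2\jp x^{-3},\qquad r\le1 .
\end{equation}
For $r\le1/4$ we have $\Op(\theta\sigma_k)\psi_{x,r}=r(\phi_k)_{x,r}$. By \eqref{eq:scale}, the left side is then at most
\[
r\sum_k\big\|(a_k(x+r\,\cdot)-a_k(x))\,\phi_k^{[-\nu]}\big\|_{H^{\lceil\nu\rceil}} .
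\]
Each norm in the sum is $O(r)$ by the mean value theorem. For large $|x|$ the function inside it is supported in $|y|\ge|x|/(2r)$, so the norm is $O(r^3|x|^{-3})$. For $1/4\le r\le1$, both terms in \eqref{eq:freeze} are $O(\jp x^{-3})$, again by rapid decay. This proves the claim. It follows that, uniformly over orthogonal projections $\Pi$,
\begin{equation}\label{eq:onesided}
\|\Pi R_0\|_2^2=\int_0^1\!\int_U\|\Pi\Phi_{x,r}\|^2\,\diff x\,\frac{\diff r}r+O(1).
\end{equation}

\emph{Step 3: the main term.} Split $U\times(0,1]$ into $\Omega_1=\{r>d(x)\}$ and $\Omega_0=\{r\le d(x)\}$. Since $\eta$ is bounded, Lemma \ref{lem:samp} gives
\begin{equation}\label{eq:small}
\iint_{\Omega_0}\|\Pi_X\Phi_{x,r}\|^2\diff x\frac{\diff r}r
+\iint_{\Omega_1}\left(\|\Pi_X^\perp\Phi_{x,r}\|^2+\|\Pi_X^\perp\psi_{x,r}\|^2\right)\diff x\frac{\diff r}r\le C .
\end{equation}
By \eqref{eq:onesided}, \eqref{eq:small} and \eqref{eq:out},
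\[
\|\Pi_XR_0\|_2^2=\iint_{\Omega_1}v(x)\,\diff x\frac{\diff r}r+O(1)=\int_Dv\log^+\frac1d\,\diff x+O(1).
\]

\emph{Step 4: the off-diagonal block.} We have $\|\Pi_XR_0\Pi_X\|_2^2=\|\Pi_XR_0\|_2^2-\|\Pi_XR_0\Pi_X^\perp\|_2^2$. By \eqref{eq:freeze} and \eqref{eq:bessel}, the operator $\Pi_XR_0\Pi_X^\perp$ is within $O(1)$, in the norm $\|\cdot\|_2$, of
\[
\int_{\Omega_0}(r\Pi_X\Phi_{x,r})\otimes\Pi_X^\perp\psi_{x,r}\,\diff\mu
+\int_{\Omega_1}\Pi_X\Phi_{x,r}\otimes(r\Pi_X^\perp\psi_{x,r})\,\diff\mu .
\]
In each integral, the factor carrying $r$ has bounded square integral by \eqref{eq:small}, and the other factor is a Bessel family. By \eqref{eq:bessel}, $\|\Pi_XR_0\Pi_X^\perp\|_2=O(1)$. This proves \eqref{eq:trace}.

\emph{Step 5: projections of rank at most $K$.} We estimate the integral in \eqref{eq:onesided}. The scales $r\le K^{-1/2}$ contribute at most $K^{-1}\int\|\Pi\Phi_{x,r}\|^2\diff\mu\le C$, by the Bessel inequality applied to an orthonormal basis of the range of $\Pi$. The scales $r>K^{-1/2}$ with $x\in D$ contribute at most $\frac12\log K\int_Dv$. For $x\notin D$, Lemma \ref{lem:samp}(a) gives
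\[
\|\Pi\Phi_{x,r}\|\le\|\Pi_X\Phi_{x,r}\|\le C\min(1,r/\dist(x,D)),
\]
so these points contribute $O(1)$ by \eqref{eq:out}. As $\|\Pi R_0\Pi\|_2\le\|\Pi R_0\|_2$, this proves \eqref{eq:rank}.
\end{proof}

\subsection{The covariance of the samples}
Choose a real $\chi\in C_c^\infty(\R^2)$, equal to $1$ on $D$ and supported where the frames under consideration are defined. Put $\tilde T=G^{-1/2}\chi\rho^{1-\nu}T_s$. The rescaling is the same under both hypotheses, so we may sample $\tilde T$ in place of $T_s$.

A family of linear combinations of the samples corresponds to a subspace $\cE\subset\cE_X$. Let $\Pi$ be its orthogonal projection and $(u_j)$ an orthonormal basis. The data are equivalent to the vector
\[
Z=\big(\jp{\tilde T,J^\nu u_j}\big)_j ,
\]
where each $J^\nu u_j$ is a combination of point masses on $X$. The rule that forms $Z$ from the samples does not depend on the spin, the frame or $\chi$.

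\begin{lemma}\label{lem:cov}
Under Condition \ref{cond:spec} there is a self-adjoint operator $V$, independent of $X$ and $\cE$, with singular values $O(j^{-1/2})$, such that $Z$ has covariance $I+\Pi V\Pi$ on $\cE$. The eigenvalues of this covariance lie in a fixed compact subset of $(0,\infty)$. If $V'$ corresponds to the second hypothesis and $\beta=s'A'-sA$, then $V'-V$ has symbol
\begin{equation}\label{eq:sigma}
\sigma(x,\xi)=\chi^2\left((b'-b)\frac{\rho}{|\xi|}-\alpha\,\frac{\beta\cdot\xi}{|\xi|^2}\right).
\end{equation}
In particular, $v=8\rho^2w$ on $D$.
\end{lemma}

\begin{proof}
By \eqref{eq:Ls} and Condition \ref{cond:spec}, the covariance operator of $T_s$ is
\[
\cC=G\left(L_s^{-\nu}+(b+\nu)L_s^{-\nu-1/2}+W\right),
\]
where $W$ is a spectral multiplier of size $O(\ell^{-2\nu-2})$. Thus $W$ maps $H^{-\nu}$ to $H^{\nu+2}$ on the sphere. The covariance operator of $\tilde T$ with respect to Lebesgue measure is
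\[
\tilde\cC=G^{-1}\chi\rho^{1-\nu}\,\cC\,\rho^{-1-\nu}\chi .
\]
In our coordinates $L_s=\rho^{-2}\sum_{k=1}^2(-i\partial_k+sA_k)^2+s^2+\frac14$, so that
\[
l_2=\rho^{-2}|\xi|^2,\qquad l_1=2s\rho^{-2}A\cdot\xi .
\]
By (F2), and apart from the term $W$, the operator $\tilde\cC$ is pseudodifferential with principal symbol $\chi^2|\xi|^{-2\nu}$. Define
\[
V=J^\nu(\tilde\cC-\chi J^{-2\nu}\chi)J^\nu .
\]
Then (F1) with $k=1$ bounds its singular values. For $u\in\cE_X$ we have $\chi J^\nu u=J^\nu u$, and therefore
\[
\Ex|\jp{\tilde T,J^\nu u}|^2=\jp{\tilde\cC J^\nu u,J^\nu u}=\|u\|^2+\jp{Vu,u}.
\]
Since all the $C_{\ell;s}$ are positive, $\cC$ lies between two positive multiples of $L_s^{-\nu}$. On distributions supported in $D$, the spherical and planar $H^{-\nu}$ norms are equivalent. The variance above is thus comparable to $\|J^\nu u\|_{H^{-\nu}}^2=\|u\|^2$.

In $\tilde\cC'-\tilde\cC$, the principal symbols cancel, and so do the terms of order $-2\nu-1$ that depend only on $l_2$ and $\chi$. By (F2), what remains at that order is
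\[
\chi^2|\xi|^{-2\nu}\left((b'-b)\,l_2^{-1/2}-\nu\,\frac{l_1'-l_1}{l_2}\right)=|\xi|^{-2\nu}\sigma .
\]
Hence $\tilde\cC'-\tilde\cC-\sum_ka_k\Op(\theta\sigma_k)J^{-2\nu}$ maps $H^{-\nu}$ to functions in $H^{\nu+2}$ supported in $\operatorname{supp}\chi$. By (F1) with $k=2$, $V'-V$ has symbol $\sigma$.

Finally, the two terms in \eqref{eq:sigma} are orthogonal on the unit circle, and the Euclidean length of $\beta$ is $\rho$ times its spherical length $|\beta|$. On $D$ this gives
\[
v=\frac{\rho^2}{4\pi^2}\left(2\pi(b'-b)^2+\pi\alpha^2|\beta|^2\right)=8\rho^2w .\qedhere
\]
\end{proof}

The last lemma is finite dimensional. Its second part uses exponential tilting, as in \cite{brao}.

\begin{lemma}\label{lem:gauss}
Consider two centred, circularly symmetric complex Gaussian vectors with covariances $I+V$ and $I+V'$. Suppose that their eigenvalues lie in $[1/C_0,C_0]$ and that $\|V\|_3,\|V'\|_3\le C_0$. Then, with constants depending only on $C_0$,
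\[
\cB=\tfrac18\|V'-V\|_2^2+O(1),\qquad p\asymp e^{-\cB}(1+\cB)^{-1/2}.
\]
\end{lemma}

\begin{proof}
Gaussian integration gives
\[
\cB=\log\det\left(I+\tfrac{V+V'}2\right)-\tfrac12\log\det(I+V)-\tfrac12\log\det(I+V').
\]
Inserting $\log\det(I+W)=\tr W-\frac12\tr W^2+O(\|W\|_3^3)$ proves the first claim.

Let $\lambda_j$ be the eigenvalues of $(I+V)^{-1/2}(I+V')(I+V)^{-1/2}$, and put
\[
t_j=\frac{2(\lambda_j-1)}{\lambda_j+1},\qquad\tau^2=\sum_jt_j^2 .
\]
The $\lambda_j$ lie in $[C_0^{-2},C_0^2]$, and $\sum|t_j|^3=O(1)$. Also $\log\lambda_j=t_j+O(|t_j|^3)$ and
\[
\cB=-\tfrac12\sum_j\log(1-t_j^2/4)=\tau^2/8+O(1).
\]
Let $\Lambda$ be the log-likelihood ratio, and let $\Ex_*$ refer to the probability measure $e^{\cB}\sqrt{\diff\Prob\,\diff\Prob'}$. Then
\[
p=\tfrac12e^{-\cB}\,\Ex_*e^{-|\Lambda|/2}.
\]
Diagonalizing both covariances shows that, under this measure, $\Lambda=\sum_j(t_j\epsilon_j-\log\lambda_j)$ with independent standard exponential variables $\epsilon_j$. Thus $\Lambda$ has mean $O(1)$ and variance $\tau^2$. For bounded $\tau$, Jensen's inequality gives $\Ex_*e^{-|\Lambda|/2}\asymp1$.

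Now let $\tau\to\infty$ along any sequence of such pairs, and let $g$ be the characteristic function of $\Lambda$. Since $\sum|t_j|^3=O(1)$, we have $g(y/\tau)\to e^{-y^2/2}$ for each $y$. Since $|t_j|<2$,
\[
|g(y)|=\prod_j(1+t_j^2y^2)^{-1/2}\le e^{-c\tau^2\min(y^2,1)} .
\]
The range $|y|>1$ is therefore negligible in the next integral, and dominated convergence gives
\[
\tau\,\Ex_*e^{-|\Lambda|/2}=\frac\tau{2\pi}\int_\R\frac{g(y)}{y^2+1/4}\,\diff y\longrightarrow\frac4{\sqrt{2\pi}} .
\]
Hence $\Ex_*e^{-|\Lambda|/2}\asymp(1+\tau)^{-1}$ uniformly, which proves the second claim.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{th:main}]
For finite $X$, Lemmas \ref{lem:cov} and \ref{lem:gauss} and formula \eqref{eq:trace} give
\[
\cB(X)=\tfrac18\|\Pi_X(V'-V)\Pi_X\|_2^2+O(1)=\cI(X)+O(1),
\]
because $\rho^2\diff x$ is the spherical area. The estimate of $p(X)$ follows from Lemma \ref{lem:gauss}.

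For infinite $X$, take increasing finite sets $X_n\subset X$ whose union is dense in $X$. Then $\cI(X_n)\uparrow\cI(X)$ by monotone convergence. Both fields are mean square continuous. The samples on $\bigcup X_n$ therefore generate the $\sigma$-field of all the samples, up to sets that are null under both laws. By martingale convergence, $p(X_n)\to p(X)$ and $\cB(X_n)\to\cB(X)$. The bounds are uniform in $n$, so they pass to the limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:grid}]
By \eqref{eq:curv}, $\diff\beta=(s-s')\mathrm{vol}\ne0$, so $\gamma>0$. By \eqref{eq:res}, $\cI(X)=\gamma\log M+O(1)$, and (i) follows from Theorem \ref{th:main}.

In (ii) the data correspond to a subspace of some $\cE_X$ of dimension at most $K$. Lemmas \ref{lem:cov} and \ref{lem:gauss} and the bound \eqref{eq:rank} give $\cB\le\frac\gamma2\log K+C$. The claim follows because $e^{-t}(1+t)^{-1/2}$ is decreasing.
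\end{proof}

\begin{proof}[Proof of Theorem \ref{th:tor}]
In this proof, integrals over $D$ and inner products of forms are spherical.

(i) Let $A_*=*\diff h$, where $*$ is the Hodge star. Then $\diff A_*=-\mathrm{vol}$ and $\int_D|A_*|^2=\Tor(D)$. For any frame, $A-A_*$ is closed, so it equals $\diff\omega$ for some $\omega$ smooth on $D$. Extending $\omega$ smoothly and turning the frame by $\omega$ gives a frame $e_*$ whose connection form on $D$ is $A_*$.

Since $h$ vanishes on $\partial D$, Stokes' theorem gives, for every smooth one-form $\beta$,
\begin{equation}\label{eq:stokes}
\int_D\jp{A_*,\beta}=\int_D\diff h\wedge\beta=-\int_Dh\,\diff\beta .
\end{equation}
For $\beta=s'A'-sA$, the right side is $(s'-s)\Tor(D)$. The Cauchy--Schwarz inequality yields $\int_D|\beta|^2\ge(s-s')^2\Tor(D)$, with equality when $A=A'=A_*$.

(ii) Let $V_*$ and $V_*'$ be the operators of Lemma \ref{lem:cov} for the spins $s$ and $s'$ in the frame $e_*$. All operators below are compressed to $\cE_X$; the compressions do not depend on $\chi$. Let $R=V_*'-V_*$ and $\varepsilon=1/\log M$. Obtain $R_\varepsilon$ from $R$ by setting to zero the eigenvalues of modulus greater than $\varepsilon$. The test chooses $s'$ when
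\[
S=\jp{R_\varepsilon Z,Z}-\tr R_\varepsilon\left(I+\tfrac12(V_*+V_*')\right)>0 .
\]
It does not involve the frame in which the data are recorded.

Suppose that the true spin is $s$ and the true frame is $e$, with connection form $A$. Let $\Sigma=I+V$ be the covariance of $Z$. From now on, constants may depend on $e$. For large $M$, the operator $\Sigma^{1/2}R_\varepsilon\Sigma^{1/2}$ has norm at most $1$, and $\Ex e^{\jp{R_\varepsilon Z,Z}/2}=\det(I-\frac12\Sigma^{1/2}R_\varepsilon\Sigma^{1/2})^{-1}$. Expanding the logarithm, and using that $\|R_\varepsilon\|_3$ and $\|V\|_3$ are bounded, we get
\begin{align*}
\log\Ex e^{S/2}&=\tfrac12\tr R_\varepsilon\left(V-\tfrac12(V_*+V_*')\right)+\tfrac18\tr R_\varepsilon^2+O(1)\\
&=\tfrac12\tr R_\varepsilon(V-V_*)-\tfrac18\tr R_\varepsilon^2+O(1).
\end{align*}
Both $R$ and $V-V_*$ have singular values $O(j^{-1/2})$, so $R-R_\varepsilon$ has rank $O(\varepsilon^{-2})$. By von Neumann's trace inequality, replacing $R_\varepsilon$ with $R$ in the last line costs at most
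\[
C\sum_{j\le C\varepsilon^{-2}}\frac1j=O(\log\log M).
\]
By \eqref{eq:trace} and \eqref{eq:res}, $\frac18\tr R^2=\gamma_*\log M+O(1)$. Lemma \ref{lem:cov} also applies to the same spin in the two frames $e_*$ and $e$. Polarizing \eqref{eq:trace} therefore gives
\[
\tr R(V-V_*)=\frac{\alpha^2s(s'-s)}{4\pi}\int_D\jp{A_*,A-A_*}\log^+\frac1{d_X}+O(1).
\]
As $A-A_*$ is closed, \eqref{eq:stokes} shows that $\int_D\jp{A_*,A-A_*}=0$. By \eqref{eq:res}, this trace is $O(1)$. Markov's inequality now yields
\[
\Prob(S>0)\le\Ex e^{S/2}\le M^{-\gamma_*}(\log M)^{C_e}.
\]
Exchanging $s$ and $s'$ changes the sign of $S$. The same bound thus holds for the event $S\le0$ when the spin is $s'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:EB}]
Form $Z$ with $G=G_E+G_B$ and a real orthonormal basis of $\cE_X$. Let $\Sigma$ and $\Sigma'$ be the two covariance matrices of the real vector $(\operatorname{Re}Z,\operatorname{Im}Z)$. Each lies between the corresponding matrices of the balanced models with amplitudes $\min(G_E,G_B)$ and $\max(G_E,G_B)$. By Lemma \ref{lem:cov}, their eigenvalues lie in a fixed compact subset of $(0,\infty)$. If $\lambda_1,\dots,\lambda_{2K}$ are the eigenvalues of $\Sigma^{-1}\Sigma'$, then
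\[
\cB=\tfrac12\sum_j\log\cosh\left(\tfrac12\log\lambda_j\right)\asymp\|\Sigma'-\Sigma\|_2^2\le CK .
\]
For any two laws, $\frac14e^{-2\cB}\le p\le\frac12e^{-\cB}$. It thus suffices to prove that $\|\Sigma'-\Sigma\|_2^2\ge cK$. We do this for the difference of the pseudo-covariance matrices $(\Ex Z_jZ_k)$, whose Hilbert--Schmidt norm is at most $\sqrt2\,\|\Sigma'-\Sigma\|_2$.

Up to a constant sign, $T_s=U_s(g_E+ig_B)$, where $g_E,g_B$ are the two scalar fields and
\[
U_s=\eth^s\left((\eth^s)^*\eth^s\right)^{-1/2}.
\]
By (F2), $U_s$ has order $0$, and its principal symbol is $e^{is\arg\xi}$ times a smooth unimodular function of $x$. The function $\Ex[T_s(x)T_s(y)]$ is the kernel of
\[
(G_E-G_B)\,U_s\left(L_0^{1/2}+\tfrac12\right)^{-\alpha}U_s^{\mathsf T},
\]
and transposition replaces $\xi$ by $-\xi$ in the principal symbol. As in Lemma \ref{lem:cov}, the difference of the pseudo-covariance matrices is therefore the matrix of $\Pi_XW\Pi_X$, where $W$ is a bounded operator of order $0$ with principal symbol
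\[
\sigma=\chi^2\,\frac{G_E-G_B}{G_E+G_B}\left(a'(x)e^{2is'\arg\xi}-a(x)e^{2is\arg\xi}\right),\qquad|a|=|a'|=1 .
\]
Moreover, $W$ differs from the operator \eqref{eq:R0} built from this $\sigma$ by a bounded map from $H^{-1}$ to $L^2$, and $\|\psi_{x,r}\|_{H^{-1}}\le Cr$. The computation leading to \eqref{eq:freeze}, now with symbols of degree $0$, gives
\[
\|W\psi_{x,r}-\Phi_{x,r}\|\le Cr,\qquad r\le1/4 .
\]
Since $s\ne s'$, the two exponentials are orthogonal on circles. Hence $\|\Phi_{x,r}\|$ equals a constant $c_0>0$ for $x\in D$. By Lemma \ref{lem:samp}(b),
\[
\|\Pi_XW\Pi_X\psi_{x,r}\|\ge c_0-C\eta(x,r)-Cr,\qquad x\in D,\quad r\le1/4 .
\]
Let $x$ range over a fixed closed disc in the interior of $D$, and let $t\le r\sqrt K\le2t$. Since $d\le CK^{-1/2}$ on $D$, we have $\eta(x,r)\le C(t^{-\kappa}+r^3)$. For a large fixed $t$ and all large $K$, the lower bound above is at least $c_0/2$. This set of pairs $(x,r)$ has $\mu$-measure at least $cK$. Therefore $\|\Pi_XW\Pi_X\|_2^2\ge cK$, as required.
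\end{proof}

\end{document}
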